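\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{Factorially long ascents to the latent independent weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The latent independent weight of a source on $\{0,1\}^d$ is the largest weight that a product of Bernoulli distributions can receive in a mixture decomposition of the source. For positive sources, Pearson and Lladser showed that it is attained at a vertex of a polyhedron with a binary constraint matrix. One may therefore try to compute it by pivoting to adjacent vertices of larger weight. For every large $d$ we construct a positive rational source, with a degenerate polyhedron, on which this method is correct from every starting vertex but, from one of them, needs at least $d!\,2^{-d-O(\log^2 d)}$ pivots under every pivot rule. No positive source has more than $d!$ vertices, so the bound is optimal up to a factor $2^{d+o(d)}$. It is superpolynomial in the size of the full probability table.
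\end{abstract}

\maketitle

\section{Introduction}

Let $P$ give the outcomes $00$, $01$, $10$ and $11$ the probabilities $40/54$, $2/54$, $2/54$ and $10/54$. This is the two-patient Markov network of Pearson and Lladser~\cite{PL}. One way to split it into an independent component and a residual is
\[
P=\tfrac{4}{15}\cdot Be(5/6)\otimes Be(5/6)+\tfrac{11}{15}\cdot\delta_{00}.
\]
The residual vanishes at three outcomes, and these three zeros determine the weight and both Bernoulli parameters. If we keep the zeros at $01$ and $10$, and trade the zero at $11$ for a zero at $00$, we obtain
\[
P=\tfrac{49}{60}\cdot Be(1/21)\otimes Be(1/21)+\tfrac{11}{60}\cdot\delta_{11}.
\]
This trade, or \emph{pivot}, raises the weight of the independent component from about $0.267$ to about $0.817$. The second value is the \emph{latent independent weight}
\[
\lambda(P):=\max\{t\ge0\mid P\ge t\cdot Q\text{ for some product distribution }Q\}.
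\]

For a positive source on $d$ bits, the decompositions determined by the zeros of their residuals are the vertices of polyhedra with binary constraint matrices. Pearson and Lladser proved that $\lambda(P)$ is attained at such a vertex. Their algorithm finds the vertices by inspecting $2^{\Theta(d^2)}$ linear systems, and they suggest that pivoting adapted to the binary matrices could be faster. A known volume argument bounds the number of vertices by $d!$, which is still superpolynomial in the number $N=2^d$ of probabilities in the input. The natural way to avoid listing all the vertices is to make only pivots that raise the weight, as we did above. Such a method may stop at a vertex that is only locally optimal, but suppose that this does not happ\mbox{en}. \textit{If improving pivots are certain to reach $\lambda(P)$, how many of them may be needed?}

We show that almost $d!$ may be needed. For every large $d$, Theorem~\ref{thm:main} gives a positive source, with rational probabilities of $d^{O(1)}$ bits each, for which exactly one vertex has no improving pivot. From a suitable starting vertex, every sequence of improving pivots that reaches this optimum has length at least
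\[
d!\cdot2^{-d-O(\log^2d)}=N^{\log_2\log_2N-O(1)}.
\]
The bound needs no complexity assumption and holds for every pivot rule, even one that knows the optimum. It also holds if pivots may lower the weight, as long as it never falls below its initial value. In the worst case, then, following the weight saves at most a factor $N^{1+o(1)}$ over visiting $d!$ vertices.

The theorem concerns walks along edges from a prescribed vertex. It says nothing about methods that leave the edges or pass through vertices worse than the starting one. Our polyhedron is also degenerate, in that some residuals have more than $d+1$ zeros. The proof uses this, and we do not know whether it can be avoided.

\subsection{Related Work}

Latent weights for general classes of models are studied in~\cite{PLcont}. For contingency tables, $1-\lambda(P)$ is the mixture index of fit of Rudas, Clogg and Lindsay~\cite{RCL}. The pivoting suggested in~\cite{PL} is modeled on the vertex enumeration of Avis and Fukuda~\cite{AF}. The bound $d!$ on the number of vertices of a polyhedron with a binary constraint matrix appears in Elbassioni, Lotker and Seidel~\cite{ELS}, and for cores of games in Derks and Kuipers~\cite{DK}. Lemma~\ref{lem:cells} restates that bound in our setting. We know of no earlier lower bound on the number of improving pivots needed to reach $\lambda(P)$.

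Long improving sequences go back to Klee and Minty~\cite{KM}. Instances of Boolean local search in which all improving sequences are exponentially long were given by Sch\"affer and Yannakakis~\cite{SY}. See~\cite{HGD} for landscapes with a single peak and~\cite{CJK,KV} for recent sparse examples. The closest result to ours is that of Bach, Disser, Huiberts and Mosis~\cite{BDHM}. They construct polytopes on which the active-set method needs exponentially many steps, under every pivot rule, to maximize a convex quadratic. Their construction chooses the constraint matrix, and the Boolean constructions choose the objective. Here $d$ fixes both, and only the right-hand side can be chosen. Moreover, a lower bound of $2^{\Theta(d)}$ would be only polynomial in the size of our input.

We borrow several ideas. The greedy description of the vertices of submodular polyhedra is due to Edmonds~\cite{Ed} and Shapley~\cite{Sh}. Simulating a computation by improving moves, with copies of its state and a way to repair inconsistent states, is standard in the complexity theory of local search~\cite{JPY,SY}. We also use a twisted ring counter and the classical algorithm for the lexicographic successor of a permutation~\cite[Section 7.2.1.2]{Kn}.

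\section{Ascents of Independent Components}

Throughout, $P(\nu)>0$ for all $\nu\in\{0,1\}^d$. We identify an outcome $\nu$ with a subset of $[d]:=\{1,\dots,d\}$, and write $\theta(\nu):=\sum_{i\in\nu}\theta_i$ for $\theta\in\mathbb R^d$.

Let $t>0$ and $Q=\otimes_iBe(q_i)$ with $0<q_i<1$. Then $t\cdot Q(\nu)=e^{a+\theta(\nu)}$, where $\theta_i=\ln(q_i/(1-q_i))$ and
\[
\ln t=\Phi(a,\theta):=a+\sum_{i=1}^d\ln(1+e^{\theta_i}).
\]
Hence $P\ge t\cdot Q$ if and only if $(a,\theta)$ lies in the polyhedron
\[
K(P):=\{(a,\theta)\in\mathbb R^{1+d}\mid a+\theta(\nu)\le\ln P(\nu)\text{ for all }\nu\}.
\]
The function $\Phi$ is convex, and we call $e^{\Phi}$ the \emph{weight} of a point. An outcome is \emph{tight} at a point if its constraint holds with equality. The face on which $\omega$ is tight is the polyhedron $\mathcal Q_\omega$ of~\cite{PL}, in the coordinates $y_i=(1-2\omega_i)\theta_i$. Thus $K(P)$ joins those $2^d$ polyhedra into one. By~\cite[Lemma 2 and Theorem 1]{PL}, the largest weight of a vertex of $K(P)$ is $\lambda(P)$.

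The \emph{rank} of a set of outcomes is the rank of the vectors $(1,\nu)$. A point of $K(P)$ is a vertex exactly when its tight outcomes have rank $d+1$. Two distinct vertices are adjacent exactly when their common tight outcomes have rank $d$. A \emph{pivot} is a move to an adjacent vertex, and it is \emph{improving} if it strictly raises the weight. An \emph{ascent} is a sequence of improving pivots. Changes of basis that stay at the same vertex are not counted.

The \emph{cell} of a vertex is the convex hull of its tight outcomes.

\begin{lemma}
\label{lem:cells}
If $x$ is interior to the cell of a vertex, then that vertex is the unique maximizer of $a+\theta\cdot x$ over $K(P)$. Consequently, $K(P)$ has at most $d!$ vertices.
\end{lemma}
\begin{proof}
Write $x$ as a convex combination of the tight outcomes with positive coefficients. The same combination of their constraints bounds $a+\theta\cdot x$, with equality only if they are all tight. This proves the first claim, and shows that distinct cells have disjoint interiors. Each cell lies in $[0,1]^d$ and contains a full-dimensional lattice simplex, whose volume is at least $1/d!$.
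\end{proof}

\subsection{Sources Built from Penalties}

We now describe a family of sources whose pivots can be controlled. We assume that $d$ is large.

Split $[d]$ into intervals, called \emph{blocks}. A \emph{configuration} $\kappa$ is a choice of a linear order on each block. A \emph{token} is a nonempty subset of a block, and $T(\kappa)$ denotes the set of tokens that are initial segments in $\kappa$. The \emph{slot} of a token of size $k$ is the $k$-th smallest number in its block. Thus $T(\kappa)$ has one token in each slot $t\in[d]$.

Suppose that $e\in T(\kappa)$ has size $k$ and is not a whole block. To \emph{flip} $e$ is to exchange the $k$-th and $(k+1)$-th elements in the order of its block. This replaces $e$ by another token $e'$ in the same slot and changes no other token. We call the two configurations \emph{neighbors}.

An outcome $\nu$ is determined by the set $\tau(\nu)$ of its nonempty intersections with the blocks, which we call its tokens. We say that $\nu$ is \emph{present} in $\kappa$ if $\tau(\nu)\subseteq T(\kappa)$.

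Give slot $t$ the \emph{price}
\[
\mu_t:=\frac{2d-t}{2d^2},
\]
and let $\mu(e)$ be the price of the slot of $e$. The prices decrease strictly, are at least $1/(2d)$, and sum to less than $1$. Each price is smaller than the sum of any two prices.

Let $q_t$ be the sum of $\mu_{t'}$ over all $t'\ge t$ in the block of $t$, and put $\vartheta_t:=\ln(q_t/(1-q_t))$. The logit function has derivative at least $4$, so $\vartheta_t-\vartheta_{t+1}\ge2/d$ within a block. Let $g(\nu)$ be the sum, over all blocks $B$, of the first $|\nu\cap B|$ values $\vartheta_t$ with $t\in B$.

Call a quantity \emph{moderate} if its absolute value is at most $2^{d^{O(1)}}$. Choose a \emph{bonus} $w(e)$ for each token and a \emph{penalty} $p(\nu)$ for each outcome. These are to be moderate nonnegative integers, with $p(\emptyset)=0$. Define
\begin{equation}
\label{eq:source}
P(\nu)\propto e^{g(\nu)}\,\big(1-\epsilon\,p(\nu)\big)\prod_{e\in\tau(\nu)}\big(1+\epsilon\,w(e)\big),\qquad\epsilon:=2^{-d^C},
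\end{equation}
where $C$ is a large integer constant. The right-hand sides are positive rationals with a moderate common denominator, so each probability has $d^{O(1)}$ bits.

Call a quantity \emph{negligible} if it is $\epsilon$ times a moderate one. The moderate bounds below do not depend on $C$, so we may choose $C$ to make all negligible errors smaller than $d^{-3}$. Put
\[
\tilde w:=\epsilon^{-1}\ln(1+\epsilon w),\qquad\tilde p:=-\epsilon^{-1}\ln(1-\epsilon p).
\]
These differ negligibly from $w$ and $p$, and they preserve zeros, equalities and order. Let $p^*(\kappa)$ be the largest penalty of an outcome present in $\kappa$, and define $\tilde p^*(\kappa)$ likewise.

Normalizing $P$ only translates $K:=K(P)$ along the $a$-axis, so we ignore the normalization. For a configuration $\kappa$, define $\theta^\kappa$ by assigning the values $\vartheta_t$ of each block, from largest to smallest, to its elements in the order of $\kappa$. Then
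\begin{equation}
\label{eq:slack}
g(\nu)-\theta^\kappa(\nu)=0\ \text{ if $\nu$ is present in $\kappa$},\qquad g(\nu)-\theta^\kappa(\nu)\ge2/d\ \text{ otherwise}.
\end{equation}
Write a point of $\mathbb R^{1+d}$ as $(a,\theta)=(-\epsilon z_0,\ \theta^\kappa+\epsilon\xi)$, and set $z_e:=\tilde w(e)-\xi(e)$ for $e\in T(\kappa)$. The numbers $z_0$ and $z_e$ form a system of affine coordinates. In them, the constraints of the present outcomes read
\begin{equation}
\label{eq:cover}
z_0+\sum_{e\in\tau(\nu)}z_e\ge\tilde p(\nu).
\end{equation}
Let $L_\kappa\supseteq K$ be the polyhedron defined by these constraints alone. It is pointed, because the empty outcome and the $d$ present outcomes with one token have rank $d+1$. Define the \emph{score}
\[
\sigma_\kappa(z):=-z_0+\sum_{e\in T(\kappa)}\mu(e)\,\big(\tilde w(e)-z_e\big).
\]
One may read $z_e$ as the amount that $e$ pays, at price $\mu(e)$, toward the penalties of the outcomes containing it.

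\begin{lemma}
\label{lem:score}
The score has a maximum on $L_\kappa$. Every maximizer has $z_0=0$ and all $z_e\ge0$, and
\[
-\tilde p^*(\kappa)\le\max_{L_\kappa}\sigma_\kappa\le\max_e w(e)-\frac{\tilde p^*(\kappa)}{2d}.
\]
\end{lemma}
\begin{proof}
The empty outcome gives $z_0\ge0$. If $z_0>0$, add $z_0$ to every $z_e$ and then set $z_0$ to zero. This preserves~\eqref{eq:cover} and raises the score, as the prices sum to less than $1$. When $z_0=0$, the outcomes with one token give $z_e\ge0$, and the largest penalty gives $\sum_ez_e\ge\tilde p^*(\kappa)$. This proves the upper bound, so the maximum exists. For the lower bound, take $z_0=\tilde p^*(\kappa)$ and all $z_e=0$.
\end{proof}

\begin{lemma}
\label{lem:vertices}
The vertex set of $K$ is the disjoint union of the vertex sets of the polyhedra $L_\kappa$. Say that a vertex of $L_\kappa$ lies \emph{over} $\kappa$. Then the following hold.
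\begin{enumerate}
\item[(a)] At a vertex over $\kappa$, only outcomes present in $\kappa$ are tight.
\item[(b)] Adjacent vertices of $K$ lie over equal or neighboring configurations.
\item[(c)] There is a number $\Phi_0$, independent of $\kappa$, such that $(\Phi-\Phi_0)/\epsilon$ differs negligibly from $\sigma_\kappa$ at every vertex over $\kappa$.
\item[(d)] A vertex over $\kappa$ that does not maximize $\sigma_\kappa$ on $L_\kappa$ has an improving pivot.
\end{enumerate}
\end{lemma}
\begin{proof}
By Cramer's rule, $z$ is moderate at each vertex of $L_\kappa$, and hence so is $\xi$. By~\eqref{eq:slack}, the constraints of the absent outcomes hold strictly there. So each vertex of $L_\kappa$ is a vertex of $K$, and (a) holds.

Let $C_\kappa$ be the set of points of $[0,1]^d$ whose coordinates are nonincreasing along the order of each block. It is a product of simplices, and it is the convex hull of the outcomes present in $\kappa$. The sets $C_\kappa$ cover the cube and have disjoint interiors. Given a vertex $v$ of $K$, take $x$ interior to its cell and $\kappa$ with $x\in C_\kappa$. Then $a+\theta\cdot x$ is bounded above on $L_\kappa$, so it is maximized at a vertex of $L_\kappa$. That vertex lies in $K\subseteq L_\kappa$, and so equals $v$ by Lemma~\ref{lem:cells}. By (a), the cell of a vertex over $\kappa$ lies in $C_\kappa$. Hence $\kappa$ is unique.

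If adjacent vertices lie over $\kappa$ and $\kappa'$, then $C_\kappa\cap C_{\kappa'}$ has dimension at least $d-1$. Each pair $i,j$ that the two configurations order differently imposes $x_i=x_j$ on this intersection. There is therefore at most one such pair, which proves (b).

The value $\Phi_0:=\Phi(0,\theta^\kappa)$ does not depend on $\kappa$, since $\Phi$ is symmetric in $\theta$. At $(0,\theta^\kappa)$, the partial derivative of $\Phi$ in the coordinate with value $\vartheta_t$ is $q_t$. By the definition of $q_t$, the derivative in the direction $(-z_0,\xi)$ is therefore
\[
-z_0+\sum_{e\in T(\kappa)}\mu(e)\,\xi(e)=\sigma_\kappa(z).
\]
The second derivatives of $\Phi$ are bounded by $1/4$, so Taylor's theorem gives (c).

At a vertex as in (d), the score increases along some edge of $L_\kappa$. This edge is bounded by Lemma~\ref{lem:score}, so it is also an edge of $K$. In the coordinates $z$, Cramer's rule gives it an integer direction vector with entries at most $d!$ in absolute value. The slope of the score along this vector is a positive integer multiple of $1/(2d^2)$. The derivative of $\Phi/\epsilon$ along the same vector, taken at the vertex, differs negligibly from that slope, so it is positive. By convexity, $\Phi$ increases along the whole edge.
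\end{proof}

\subsection{Driving a Flip}

A large penalty is paid by the cheapest token of its outcome, and flipping that token removes the penalty. The flip may bring in a smaller penalty, which passes to a still cheaper token, and so on. To keep this process going we need a way to return to expensive tokens. Two outcomes with equal penalties provide one: a token common to both pays for them more cheaply than two separate tokens can.

To make this precise, put $\Gamma:=4d$. Suppose that flipping $e\in T(\kappa)$ gives the token $e'$ and the configuration $\kappa'$. We say that $\kappa$ is \emph{driven at $e$} if
\begin{equation}
\label{eq:gain}
w(e')-w(e)+p^*(\kappa)/2\ge p^*(\kappa')+1
\end{equation}
and one of the following conditions holds.
\begin{enumerate}
\item[(D0)] $p^*(\kappa)=0$.
\item[(D1)] Exactly one present outcome has penalty above $p^*(\kappa)/\Gamma$, and $e$ is its cheapest token.
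\item[(D2)] Exactly two present outcomes have penalty above $p^*(\kappa)/\Gamma$. Their penalties are equal, and $e$ is their cheapest common token. A token that belongs to just one of them belongs to no third present outcome of positive penalty.
\end{enumerate}

\begin{lemma}
\label{lem:driven}
If $\kappa$ is driven at some token, then every vertex over $\kappa$ has an improving pivot.
\end{lemma}
\begin{proof}
Let $\kappa$ be driven at $e$. By Lemma~\ref{lem:vertices}(d), it suffices to consider a vertex $z$ that maximizes the score. By Lemma~\ref{lem:score}, $z_0=0$ and all other coordinates are nonnegative. Put $b:=\tilde p^*(\kappa)$. We claim that $z_e\ge b/2$, and that the tight outcomes without the token $e$ have rank $d$.

Under (D0), the only maximizer is $z=0$. Every present outcome is then tight, and the claim follows. Under (D1) or (D2), call the one or two outcomes named there \emph{leading}. Every other present outcome has $\tilde p\le b/(3d)$.

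Under (D2), we first show that $z_f=0$ if the token $f$ belongs to just one leading outcome. Suppose that $z_f>0$. Then no non-leading outcome containing $f$ is tight. The leading outcome containing $f$ must be tight, or we could lower $z_f$. The two leading penalties are equal, so some token $f'$ that belongs only to the other leading outcome has $z_{f'}>0$. Lower $z_f$ and $z_{f'}$ by the same small amount, and raise $z_e$ by that amount. This preserves~\eqref{eq:cover} and raises the score, since $\mu(e)<\mu(f)+\mu(f')$. This contradicts the choice of $z$.

Under either condition, suppose next that $z_f>b/(3d)$ for some $f\ne e$. Again no non-leading outcome containing $f$ is tight. If $f$ belongs to no leading outcome, we can lower $z_f$. Otherwise it belongs to every leading outcome, and we can move a small amount from $z_f$ to the cheaper $z_e$. Both changes raise the score. Hence $z_f\le b/(3d)$ for all $f\ne e$, and the leading constraint gives $z_e\ge2b/3$.

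It follows that only leading outcomes can be tight and contain $e$. Deleting them from the tight outcomes lowers the rank by at most one. This is clear under (D1). Under (D2), the difference of the two leading rows involves only tokens $f$ with $z_f=0$. For each of these, the outcome with the single token $f$ is tight, as is the empty outcome. So the difference lies in the span of the remaining tight rows. These rows do not involve $z_e$, so their rank is exactly $d$. This proves the claim.

Now define a point $z'$ in the coordinates of $\kappa'$. Keep $z_0$ and all $z_f$ with $f\ne e$, and let $z'_{e'}$ be the least value that satisfies the constraints of $L_{\kappa'}$ containing $e'$. Then $z'_{e'}\le\tilde p^*(\kappa')$. The outcomes present in $\kappa'$ without $e'$ are the outcomes present in $\kappa$ without $e$, and their slacks are unchanged. By the claim, $z'$ is a vertex of $L_{\kappa'}$ and is adjacent to $z$ in $K$. By~\eqref{eq:gain},
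\[
\sigma_{\kappa'}(z')-\sigma_\kappa(z)=\mu(e)\,\big(\tilde w(e')-\tilde w(e)+z_e-z'_{e'}\big)\ge\frac1{4d}.
\]
The pivot is improving by Lemma~\ref{lem:vertices}(c).
\end{proof}

\section{A Source with Factorially Long Ascents}

It remains to choose the blocks, bonuses and penalties. One block will contain all but $O(\log d)$ of the coordinates. The other blocks will store the state of a small machine, which takes the large block through many of its orders in lexicographic succession.

\subsection{A Machine That Reads Prefixes}

A \emph{word} $\pi=\pi(1)\cdots\pi(m+1)$ is an ordering of the letters $0,1,\dots,m$. Its \emph{$k$-prefix} $\pi[k]$ is the \emph{set} of its first $k$ letters. The \emph{swap at $k$} exchanges the letters in positions $k$ and $k+1$, and changes only the $k$-prefix.

An outcome contains at most one token from each block, so a penalty can depend on only one prefix of a word. This limits the sets of words that we can enforce. A \emph{box} is the set of all words whose prefixes all belong to a given family of sets. A box is \emph{rigid} if no two of its words differ by a swap.

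A \emph{machine} has a finite set of states. Each state $c$ has a flag in $\{0,1\}$, an entry box $\cA_c$ and an exit box $\cB_c$. One state is \emph{final}. Every other state has a position $k_c\in[m]$ and is of one of two kinds.
\begin{itemize}
\item A \emph{reading} state has $\cB_c=\cA_c$.
\item For a \emph{swapping} state, the swap at $k_c$ maps $\cA_c$ onto $\cB_c$. The union $\cA_c\cup\cB_c$ is a box, and no word of $\cA_c$ has the same $k_c$-prefix as a word of $\cB_c$.
\end{itemize}
A \emph{snapshot} is a pair $(c,\pi)$ with $\pi\in\cA_c$. Unless $c$ is final, one \emph{step} takes it to $(c',\pi')$. Here $\pi'$ is $\pi$ if $c$ is reading, and is $\pi$ swapped at $k_c$ if $c$ is swapping. The new state $c'=\operatorname{next}(c,\pi'[k_c])$ depends only on $c$ and that one prefix. We require that $\pi'\in\cA_{c'}$, and that $c$ and $c'$ have opposite flags.

\begin{lemma}
\label{lem:machine}
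For each $m\ge4$ there is a machine with $m^{O(1)}$ states and the following properties.
\begin{enumerate}
\item[(a)] Two \emph{terminal} states $h_0$ and $h_1$ have boxes containing all words. The state $h_1$ is final, and $h_0$ is a reading state that is always followed by $h_1$. The entry and exit boxes of all other states are rigid.
\item[(b)] From every snapshot, the machine reaches a terminal state. From some snapshot $(c_0,\pi_0)$, this takes at least $m!/2^m$ steps.
\item[(c)] For every integer $\Lambda\ge2$ there are integers $w(S)\ge0$ and $\rho(c)\ge1$, all at most $\Lambda^{m^{O(1)}}$, such that every step satisfies
\begin{equation}
\label{eq:step}
\rho(c)+2\big(w(\pi'[k_c])-w(\pi[k_c])\big)\ge\Lambda\,\rho(c').
\end{equation}
Moreover, every word other than $\pi_\infty:=0,m,m-1,\dots,1$ has a swap that raises the value of $w$ on the prefix that it changes.
\end{enumerate}
\end{lemma}
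\begin{proof}
Call a word \emph{standard} if it ends in $0$ and $\pi(i)\equiv i\pmod 2$ for all $i\le m$. The standard words form a rigid box, and there are $\lfloor m/2\rfloor!\,\lceil m/2\rceil!\ge m!/2^m$ of them. By a \emph{pair} we mean $(i,j)$ with $1\le i<j\le m$ and $i\equiv j\pmod2$. The machine repeats two routines.
\begin{itemize}
\item \emph{Search.} Go through the pairs in decreasing lexicographic order until one has $\pi(i)<\pi(j)$, and exchange these two letters. If there is no such pair, stop.
\item \emph{Sort.} Go through the pairs $(i',j')$ with $i'>i$ in increasing lexicographic order, and exchange the two letters whenever $\pi(i')>\pi(j')$.
\end{itemize}
When a search from the first pair finds $(i,j)$, both parity classes are decreasing in the positions $i+1,\dots,m$. So $\pi(j)$ is the smallest later letter of the same parity that exceeds $\pi(i)$. The sort then makes both classes increasing in those positions. Each repetition therefore replaces a standard word by its lexicographic successor among the standard words. From $\pi_0:=1,2,\dots,m,0$, a search begins once at every standard word.

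\smallskip
\noindent\emph{States.} An \emph{instruction} consists of a routine and a pair $(i,j)$. The next instruction depends only on the current one and on the result of its comparison. Each instruction begins with reading states that record, one at a time, the sums of the prefixes of lengths $i-1$, $i$, $j-2$, $j-1$ and $j$, omitting length zero. The box of such a state consists of the standard words with the sums recorded so far, so it is rigid. The sums determine
\[
a:=\pi(i),\qquad u:=\pi(j-1),\qquad b:=\pi(j).
\]
Write the word as $\alpha\,a\,\beta\,b\,\gamma\,0$, where the string $\beta$ ends in $u$. If an exchange is required, the machine performs it by swaps, moving one letter in each of five stages:
\begin{align*}
\alpha\,a\,\beta\,b\,\gamma\,0
&\ \xrightarrow{\ 1\ }\ \alpha\,a\,0\,\beta\,b\,\gamma
\ \xrightarrow{\ 2\ }\ \alpha\,a\,b\,0\,\beta\,\gamma
\ \xrightarrow{\ 3\ }\ \alpha\,b\,a\,0\,\beta\,\gamma\\
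&\ \xrightarrow{\ 4\ }\ \alpha\,b\,0\,\beta\,a\,\gamma
\ \xrightarrow{\ 5\ }\ \alpha\,b\,\beta\,a\,\gamma\,0.
\end{align*}
Stage 3 is a single swap at $i$. All other swaps are at positions larger than $i$. A swapping state records the instruction, the letters $a,u,b$, and the number of swaps already made.

To define its boxes, divide the letters into six classes: $\{0\}$, $\{a\}$, $\{u\}$, $\{b\}$, the other odd letters, and the other even letters. The state determines the class of the letter in each position, both before and after its swap. Let $\cA_c$ and $\cB_c$ be the sets of all words with these two patterns of classes. They are boxes, because a pattern is specified by the number of letters of each class in each prefix.

In each pattern, consecutive positions have different classes. Indeed, $\alpha$ is always followed by $a$ or $b$, and $u$ always separates the rest of $\beta$ from $\gamma$. So two consecutive letters outside $\{0,a,u,b\}$ were consecutive in the standard word, and have opposite parities. Hence both boxes are rigid. Their class counts differ at the $k_c$-prefix and nowhere else, which gives the other requirements on a swapping state. Every step leads into the entry box of the next state, since each instruction ends with a standard word.

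Discard states with empty boxes. Finally, replace each state by two copies, one for each flag, and let every step change the flag. The two copies of the stopping state are $h_0$ and $h_1$, with boxes and steps as in (a). This proves (a) and the second claim in (b).

\smallskip
\noindent\emph{The functions $w$ and $\rho$.} Let $n_0$ be the number of states and put $M:=8m^2(2\Lambda)^{n_0}$. For a set $S$ of $k$ letters with sum $\Sigma(S)<m^2$, define
\[
w(S):=\begin{cases}
M^{m+1-k}\,m^2+1+\Sigma(S)&\text{if }0\in S,\\
M^{m+1-k}\,\Sigma(S)&\text{if $0\notin S$ and $S$ is a prefix of a standard word},\\
M^{m+1-k}\,m^2&\text{otherwise}.
\end{cases}
\]
Moving $0$ one place to the left always raises $w$. If $0$ is first, so does swapping two consecutive positive letters that are in increasing order. This proves the last claim in (c).

Call the step that performs stage 3 of a search instruction a \emph{key step}. It raises $w$ by $M^{m+1-i}(b-a)\ge M^{m+1-i}$. Any swap at $k$ lowers $w$ by at most $2m^2M^{m+1-k}$. In stages 1 and 2 the loss is at most $m^2$. This is because the new prefix either contains $0$ or consists of the letters of $\alpha\,a\,b$, and the latter set is not a prefix of a standard word, since $a\equiv b\pmod 2$.

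Put $s(c):=m+1-i$ for the states of a sort instruction $(i,j)$. Put $s(c):=m-i$ for the states of a search instruction $(i,j)$ that come after its key step. For all other states, put $s(c):=0$. A non-key step from $c$ does not increase $s$, and lowers $w$ by at most $2m^2M^{s(c)}$.

The directed graph of non-key steps on the states is acyclic. A path in it can only finish an exchange, finish a sort, and continue through one search until it meets a key step or stops. Let $\ell(c)<n_0$ be the length of the longest path from $c$ in this graph, and define
\[
\rho(c):=8m^2M^{s(c)}(2\Lambda)^{\ell(c)}.
\]
For a non-key step, the left side of~\eqref{eq:step} is at least $\rho(c)/2\ge\Lambda\rho(c')$. For a key step, it is at least $M^{m+1-i}=M\cdot M^{s(c')}\ge\Lambda\rho(c')$. This proves (c). By~\eqref{eq:step}, the quantity $2\sum_kw(\pi[k])-\rho(c)$ increases at every step. Every run therefore ends, which completes the proof of (b).
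\end{proof}

\subsection{Storing the State in Registers}

Put $n:=\lceil C_1\log_2d\rceil$ and $m:=d-6n-7$. Choose the constant $C_1$ so that the machine of Lemma~\ref{lem:machine} has at most $2^{n-2}$ states.

A block of size two will serve as a \emph{bit}. Its two tokens of size one represent the values $0$ and $1$, and flipping the present one changes the value. In increasing order of slots, and so from expensive to cheap, our blocks are
\[
G,\quad X_1,\dots,X_n,\quad\text{the word block},\quad Y_1,\dots,Y_n,\quad Z_1,\dots,Z_n,\quad E,\quad F.
\]
The word block has $m+1$ elements, which we identify with the letters. All other blocks are bits. We call $X$, $Y$ and $Z$ \emph{registers}. Together with the word $\pi$, they form the \emph{core} of a configuration.

Identify the states with distinct strings of $n$ bits, in such a way that the first and last bits of a state both equal its flag. Write $\circ_c$ for an arbitrary string whose first bit is the flag of $c$ and whose last bit is not. Such a string is never a state. It represents a register in the course of being overwritten with $c$. For non-final $c$ and $\pi\in\cB_c$, write $c^+:=\operatorname{next}(c,\pi[k_c])$.

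A core is \emph{legal} if it is of one of the following six types for some state $c$. For $c=h_1$, only the first two are allowed.
\[
\begin{array}{c|ccc|l}
\text{type}&X&Y&Z&\text{word}\\\hline
1&\circ_c&c&c&\pi\in\cA_c\\
2&c&c&c&\pi\in\cA_c\cup\cB_c\\
3&c&\circ_{c^+}&c&\pi\in\cB_c\\
4&c&c^+&c&\pi\in\cB_c\\
5&c&c^+&\circ_{c^+}&\pi\in\cB_c\\
6&c&c^+&c^+&\pi\in\cB_c
\end{array}
\]
In a core of type $t$, the string
\begin{equation}
\label{eq:clock}
(X_1,\ X_n,\ 1-Y_1,\ 1-Y_n,\ 1-Z_1,\ 1-Z_n)
\end{equation}
consists of $t$ copies of the flag of $c$ followed by $6-t$ copies of its complement. So the registers determine the type and the state $c$. For any fixed values of the registers, the words that make the core legal form a box, possibly empty. Indeed, the only condition beyond the last column of the table is one on $\pi[k_c]$.

A configuration is \emph{legal} if its core is legal and $G=E=F=0$. Let $\kappa_0$ and $\kappa_\infty$ be the legal configurations of type 2 given by $(c_0,\pi_0)$ and $(h_1,\pi_\infty)$.

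We assign a snapshot to each legal configuration $\kappa$. It is $(c,\pi)$ in type 1, and also in type 2 when $\pi\in\cA_c$. In all other cases it is $(c^+,\pi)$. Let $r(\kappa)$ be the number of steps that the machine needs to reach a terminal state from this snapshot. Then $r(\kappa_0)\ge m!/2^m$ and $r(\kappa_\infty)=0$.

\begin{lemma}
\label{lem:distance}
If $\kappa$ and $\kappa'$ are legal neighbors, then $|r(\kappa)-r(\kappa')|\le1$.
\end{lemma}
\begin{proof}
Suppose first that the words differ. The registers, the type and $c$ are then the same. If $c$ is terminal, both values of $r$ are zero. Otherwise, rigidity forces type 2 and a swapping state, with one word in $\cA_c$ and the other in $\cB_c$. Their $k_c$-prefixes differ, so they are related by the swap at $k_c$. The snapshots are one step apart.

Suppose next that they differ in a register bit not listed in~\eqref{eq:clock}. The type is then the same. In each type, at least two registers each determine the snapshot together with $\pi$. One of them is unchanged, so the snapshots are equal.

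Finally, suppose that they differ in a bit listed in~\eqref{eq:clock}. The twelve possible strings~\eqref{eq:clock} form an induced cycle in $\{0,1\}^6$, so the two types are cyclically consecutive. Between types 6 and 1, and between types 1 and 2, the register $Y$ is unchanged and both snapshots are $(Y,\pi)$. Between consecutive types in $\{3,4,5,6\}$, the register $X=c$ is unchanged and both snapshots are $(c^+,\pi)$. The same holds between types 2 and 3 if $c$ is swapping. If $c$ is reading, those two snapshots are $(c,\pi)$ and $(c^+,\pi)$, which are one step apart.
\end{proof}

Take $w$ and $\rho$ from Lemma~\ref{lem:machine}(c), with $\Lambda:=\Gamma^{3n+1}$. The bonus of a token $S$ of the word block is $w(S)$, and all other bonuses are zero.

We specify an outcome by listing all its tokens, which will be values of certain bits and possibly one set of letters. The outcome is present exactly when those bits have those values and the set is a prefix of the word. The following \emph{working penalties} make the machine run.
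\begin{enumerate}
\item[(W1)] Let $c$ be a state and $1\le j\le n$. Take the values of $X_1,\dots,X_j$ that agree with $c$ before position $j$ and disagree at $j$. Adding the tokens $Y=c$ gives one outcome, and adding instead the tokens $Z=c$ gives another. Each has penalty $\Gamma^{n+1-j}\rho(c)$.
\item[(W2)] Let $c$ be a swapping state and $S$ the $k_c$-prefix of a word in $\cA_c$. The outcome with tokens $X=c$ and $S$ has penalty $\rho(c)$.
\item[(W3)] Let $c$ be a non-final state, $S$ the $k_c$-prefix of a word in $\cB_c$, and $1\le j\le2n$. Put $c^+=\operatorname{next}(c,S)$. Take the values of the first $j$ bits of the concatenation $YZ$ that agree with $c^+c^+$ before position $j$ and disagree at $j$. With $X=c$ and $S$, they form an outcome of penalty $\Gamma^{3n+1-j}\rho(c^+)$.
\end{enumerate}
These outcomes are all distinct. The next subsection adds further penalties, but none of them is present in a legal configuration.

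\begin{lemma}
\label{lem:legal}
Every legal configuration other than $\kappa_\infty$ is driven.
\end{lemma}
\begin{proof}
In type 2 with $c=h_1$, no penalty is present and every word is allowed. The last claim of Lemma~\ref{lem:machine}(c) gives a flip that satisfies (D0) and~\eqref{eq:gain}.

For the other cases, the table lists all present outcomes of positive penalty, the token to be flipped, and the type after the flip.
\[
\begin{array}{l|l|c|c}
\text{type}&\text{penalized outcomes}&\text{token}&\text{new type}\\\hline
1&\text{both of (W1) for $c$, with }2\le j\le n&X_j&1\text{ or }2\\
2,\ \pi\notin\cB_c&\text{(W2)}&\pi[k_c]&2\\
2,\ \pi\in\cB_c&\text{(W3) with }j=1&Y_1&3\\
3&\text{(W3) with }2\le j\le n&Y_j&3\text{ or }4\\
4\text{ or }5&\text{(W3) with $j>n$, and (W1) for $Y=c^+$ at $X_1$}&Z_{j-n}&5\text{ or }6\\
6&\text{both of (W1) for $c^+$, with }j=1&X_1&1
\end{array}
\]
In each row, $j$ is the first position at which the registers being overwritten differ from their target. The flip leads to a legal configuration. In the last row this uses $\pi\in\cA_{c^+}$.

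Condition (D2) holds in the first and last rows, since the common tokens of the two outcomes are $X_1,\dots,X_j$ and nothing else is penalized. Condition (D1) holds in the other rows. In the fifth row, the penalty (W3) is at least $\Gamma^{n+1}\rho(c^+)$, while the penalty (W1) is $\Gamma^n\rho(c^+)$.

It remains to check~\eqref{eq:gain}. In the second row, $p^*(\kappa)=\rho(c)$ and $p^*(\kappa')=\Gamma^{3n}\rho(c^+)$, so~\eqref{eq:gain} follows from~\eqref{eq:step}. In the other rows a bit is flipped, so the bonuses vanish, and $p^*(\kappa)\ge\Gamma$. It is then enough to show that $p^*(\kappa')\le p^*(\kappa)/\Gamma$.

While a state is written into $Y$, then $Z$, then $X$, its factor $\rho$ stays the same, and each flip lowers the largest exponent of $\Gamma$. The one remaining case is the flip of $X_n$, where $p^*(\kappa)=\Gamma\rho(c)$. The new largest penalty is $\rho(c)$ if $c$ is swapping, and zero if $c$ is final. If $c$ is reading, it is $\Gamma^{3n}\rho(c^+)$, which is at most $\rho(c)$ by~\eqref{eq:step}.
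\end{proof}

\subsection{Removing Other Local Optima}

We now give every illegal configuration a large penalty, so that an ascent from $\kappa_0$ cannot enter it. The bits $G$, $E$ and $F$ ensure that these penalties create no local optima. When the core is illegal, they are switched on and drive it back to that of $\kappa_0$.

Number the elements of each core block $1,2,\dots$ in the order of $\kappa_0$. The \emph{excess} of a core token of size $k$ is the sum of its numbers minus $1+\dots+k$. It is positive exactly when the token is not in $T(\kappa_0)$, and we then call the token \emph{stray}. For each value of the registers, fix a family of \emph{allowed} prefixes that defines the box of words making the core legal.

The following outcomes receive \emph{restart penalties}. They are listed from the highest level to the lowest.
\begin{enumerate}
\item[(R1)] $E=0$, a value of all three registers, and a set $S$ not allowed for that value. There is one level for each size of $S$.
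\item[(R2)] $G=1$, $E=0$ and a stray token. There is one level for each slot.
\item[(R3)] $G=0$, $E=1$ and $F=0$.
\item[(R4)] Two outcomes at the same level: one with $G=0$ and $E=1$, and one with $G=0$ and $F=1$.
\item[(R5)] $G=1$ and a stray token. There is one level for each excess and slot. A larger excess has a higher level, and for equal excess a later slot has a higher level.
\item[(R6)] $G=1$ and $E=1$.
\item[(R7)] $G=1$ and $F=1$.
\item[(R8)] $G=1$.
\end{enumerate}
Let $w_{\max}$ be the largest bonus and $p_{\max}$ the largest working penalty, and put
\[
H:=2d\,(w_{\max}+p_{\max}+1).
\]
Number the $O(d^3)$ levels $1,2,\dots$ from the bottom, and give level $l$ the penalty $H\Gamma^l$. All outcomes not yet mentioned have penalty zero. All bonuses and penalties are moderate, so~\eqref{eq:source} now defines a source.

\begin{lemma}
\label{lem:illegal}
A configuration is illegal if and only if a restart penalty is present in it. Every illegal configuration is driven.
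\end{lemma}
\begin{proof}
If $G=1$, then (R8) is present. If $G=0$ but $E$ or $F$ is $1$, then an outcome (R4) is present. If all three bits are zero, only (R1) can be present, and this occurs exactly when the core is illegal. This proves the first claim.

Let $\kappa$ be illegal, and consider the highest level present. Except in (R4), only one outcome of that level is present. We find a flip that satisfies (D1) or (D2) and after which only lower levels, if any, are present. Then $p^*(\kappa')\le p^*(\kappa)/\Gamma$, and~\eqref{eq:gain} follows because $p^*(\kappa)/2-p^*(\kappa)/\Gamma\ge H\ge w_{\max}+1$.

If the highest level is in (R1) or (R2), flip $E$. This removes all outcomes of both kinds. If it is (R3), flip $F$.

Suppose that it is (R4). If $E=1$, then $F=1$, since (R3) is absent. Both outcomes (R4) are present, and no other penalized present outcome contains $E=1$ or $F=1$. So (D2) holds at $G$, and after this flip (R1)--(R4) are all absent. If $E=0$, then $F=1$ and the core is legal. In this case (D1) holds at $F$, and the flip gives a legal configuration.

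Suppose that it is in (R5), with a stray token $e$ of size $k$. Then $E=1$, since (R2) is absent. The token $e$ is cheaper than $G$, and it is not a whole block. Let $x_1,x_2,\dots$ be the numbers of the elements of its block, in their current order. The excess of $e$ is at least that of the initial segment of size $k-1$, so $x_k\ge k$. It is strictly larger than that of the initial segment of size $k+1$, so $x_{k+1}\le k$. Hence $x_{k+1}<x_k$, and flipping $e$ lowers its excess. Since $G=E=1$, the outcomes (R1)--(R4) remain absent.

If the highest level is (R6), (R7) or (R8), then no stray token is present, so the core is that of $\kappa_0$. Flip $E$, $F$ or $G$, respectively. In the first two cases, no higher outcome appears, because $G=1$ and the core is legal with no stray token. In the last case, $E=F=0$ and the flip gives $\kappa_0$.
\end{proof}

We can now prove the main result.

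\begin{theorem}
\label{thm:main}
For every sufficiently large $d$ there is a source $P>0$ on $\{0,1\}^d$, with rational probabilities of $d^{O(1)}$ bits each, that has the following properties.
\begin{enumerate}
\item Exactly one vertex $v_\infty$ of $K(P)$ has no improving pivot. Thus every ascent that cannot be extended ends at $v_\infty$, whose weight is $\lambda(P)$.
\item There is a vertex $v_0$ such that every sequence of pivots from $v_0$ to $v_\infty$ whose vertices all have at least the weight of $v_0$ has length at least
\[
d!\cdot2^{-d-O(\log^2d)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $P$ be the source just constructed. By Lemmas~\ref{lem:driven}, \ref{lem:legal} and~\ref{lem:illegal}, every vertex over a configuration other than $\kappa_\infty$ has an improving pivot. No penalty is present in $\kappa_\infty$, so $z=0$ is the only maximizer of its score. Call this vertex $v_\infty$. By Lemma~\ref{lem:vertices}(d), every other vertex over $\kappa_\infty$ has an improving pivot. A vertex of weight $\lambda(P)$ has none, so it must be $v_\infty$. This proves (1).

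Let $v_0$ be a vertex over $\kappa_0$ that maximizes the score. By Lemma~\ref{lem:score}, its score is at least $-p_{\max}$, up to a negligible error. By the same lemma and Lemma~\ref{lem:illegal}, a vertex over an illegal configuration has score at most
\[
w_{\max}-\frac{H}{2d}=-p_{\max}-1.
\]
By Lemma~\ref{lem:vertices}(c), such a vertex has smaller weight than $v_0$. So a sequence as in (2) stays over legal configurations. By Lemmas~\ref{lem:vertices}(b) and~\ref{lem:distance}, each of its pivots changes $r$ by at most one. Its length is therefore at least
\[
r(\kappa_0)\ge\frac{m!}{2^m}\ge\frac{d!}{2^d\,d^{\,6n+7}},
\]
and $n=O(\log d)$.
\end{proof}

\section{Two Further Examples}

The vertices of the source in Theorem~\ref{thm:main} all have nearly the same weight. One might therefore hope that ascents always find a good approximation to $\lambda(P)$ quickly. Adding a point mass to the source shows that they do not.

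\begin{corollary}
For every $0<\eta<1$ and every sufficiently large $d$, there are a source $P'>0$ on $\{0,1\}^d$ with $\lambda(P')\ge1-\eta$ and a vertex of $K(P')$ with the following property. Every ascent from this vertex that cannot be extended begins with at least $d!\,2^{-d-O(\log^2d)}$ pivots between vertices of weight at most $\eta$.
\end{corollary}
\begin{proof}
Let $P$ be the source of Theorem~\ref{thm:main}, and let $\omega$ be the outcome with tokens $X=Y=Z=h_1$. Put $P':=\eta\cdot P+(1-\eta)\cdot\delta_\omega$. A point mass is a product distribution, so $\lambda(P')\ge1-\eta$. To obtain $K(P')$ from $K(P)$, translate it by $\ln\eta$ along the $a$-axis and relax the constraint of $\omega$. The translation multiplies all weights by $\eta$.

Let $v$ be a vertex over a legal configuration with $r\ge1$. No register holds $h_1$, so $\omega$ is absent from this configuration and from its neighbors. By Lemma~\ref{lem:vertices}, $\omega$ is not tight at $v$ or at any adjacent vertex. Relaxing its constraint therefore changes neither $v$ nor the edges at $v$. It follows that ascents from $v_0$ are the same in the two polyhedra for their first $r(\kappa_0)$ pivots, and cannot stop earlier. Their weights in $K(P')$ are at most $\eta$.
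\end{proof}

Having many vertices is not enough to make ascents long. The following sources have the largest possible number of vertices, yet their ascents are shorter than the probability table.

\begin{proposition}
Suppose that $P>0$ and that $P(\nu)P(\omega)>P(\nu\cup\omega)P(\nu\cap\omega)$ whenever neither of $\nu,\omega$ contains the other. Then $K(P)$ has $d!$ vertices, and every ascent has fewer than $2^d$ pivots.
\end{proposition}
\begin{proof}
Let $\emptyset=S_0\subset S_1\subset\dots\subset S_d=[d]$ be a maximal chain. The greedy theorem~\cite{Ed,Sh} states that the affine function agreeing with a submodular function on such a chain nowhere exceeds it. Applied to $\ln P$, it gives a vertex of $K(P)$ of weight
\[
P(\emptyset)\prod_{k=1}^d\left(1+\frac{P(S_k)}{P(S_{k-1})}\right).
\]
The strict inequality in the hypothesis prevents two incomparable outcomes from both being tight, so only the members of the chain are tight. These $d!$ vertices are therefore distinct, and by Lemma~\ref{lem:cells} there are no others. A pivot replaces one set $S_k$ by the other set $S_k'$ strictly between $S_{k-1}$ and $S_{k+1}$.

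Let $A$, $B$, $B'$ and $D$ be the probabilities of $S_{k-1}$, $S_k$, $S_k'$ and $S_{k+1}$. The product of the two factors involving $S_k$ changes by
\[
\Big(1+\frac{B'}{A}\Big)\Big(1+\frac{D}{B'}\Big)-\Big(1+\frac{B}{A}\Big)\Big(1+\frac{D}{B}\Big)=(B'-B)\,\frac{BB'-AD}{ABB'}.
\]
Since $BB'>AD$, the pivot is improving exactly when $B'>B$. So an ascent never returns to a set that it has removed from the chain. Each pivot brings in a new set, and there are only $2^d$ sets.
\end{proof}

For these sources, the direction of a pivot is decided by comparing two probabilities, which limits the length of an ascent. In Theorem~\ref{thm:main}, the $O(\log d)$ coordinates outside the word block allow the same swap to be improving in one direction at one time and in the opposite direction later. That is enough to bring the length of every ascent from $v_0$ to $v_\infty$ within a factor $2^{d+o(d)}$ of $d!$.

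\begin{thebibliography}{99}

\bibitem{AF}
D.~Avis and K.~Fukuda.
\newblock A pivoting algorithm for convex hulls and vertex enumeration of arrangements and polyhedra.
\newblock {\em Discrete \& Computational Geometry}, 8:295--313, 1992.

\bibitem{BDHM}
E.~Bach, Y.~Disser, S.~Huiberts, and N.~Mosis.
\newblock An unconditional lower bound for the active-set method in convex quadratic maximization.
\newblock arXiv preprint, 2025.

\bibitem{CJK}
D.~A. Cohen, P.~G. Jeavons, A.~Kaznatcheev, M.~van Marle, and S.~Vazquez Alferez.
\newblock Binary constraints on one additional variable can create exponential ascents for local search.
\newblock arXiv:2605.12425, 2026.

\bibitem{DK}
J.~Derks and J.~Kuipers.
\newblock On the number of extreme points of the core of a transferable utility game.
\newblock In {\em Chapters in Game Theory}. Kluwer, 2002.

\bibitem{Ed}
J.~Edmonds.
\newblock Submodular functions, matroids, and certain polyhedra.
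\newblock In {\em Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach, 1970.

\bibitem{ELS}
K.~Elbassioni, Z.~Lotker, and R.~Seidel.
\newblock Upper bound on the number of vertices of polyhedra with $0,1$-constraint matrices.
\newblock {\em Information Processing Letters}, 100:69--71, 2006.

\bibitem{HGD}
J.~Horn, D.~E. Goldberg, and K.~Deb.
\newblock Long path problems.
\newblock In {\em Parallel Problem Solving from Nature III}, pages 149--158. Springer, 1994.

\bibitem{JPY}
D.~S. Johnson, C.~H. Papadimitriou, and M.~Yannakakis.
\newblock How easy is local search?
\newblock {\em Journal of Computer and System Sciences}, 37:79--100, 1988.

\bibitem{KV}
A.~Kaznatcheev and W.~Volgering.
\newblock All ascents exponential from valued constraint graphs of pathwidth three.
\newblock arXiv:2601.16156, 2026.

\bibitem{KM}
V.~Klee and G.~J. Minty.
\newblock How good is the simplex algorithm?
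\newblock In {\em Inequalities III}, pages 159--175. Academic Press, 1972.

\bibitem{Kn}
D.~E. Knuth.
\newblock {\em The Art of Computer Programming}, volume 4A.
\newblock Addison-Wesley, 2011.

\bibitem{PL}
A.~Pearson and M.~E. Lladser.
\newblock Hidden independence in unstructured probabilistic models.
\newblock arXiv:2004.08710, 2020.

\bibitem{PLcont}
A.~Pearson and M.~E. Lladser.
\newblock On contamination of symbolic datasets.
\newblock arXiv:2002.05592, 2020.

\bibitem{RCL}
T.~Rudas, C.~C. Clogg, and B.~G. Lindsay.
\newblock A new index of fit based on mixture methods for the analysis of contingency tables.
\newblock {\em Journal of the Royal Statistical Society, Series B}, 56:623--639, 1994.

\bibitem{SY}
A.~A. Sch\"affer and M.~Yannakakis.
\newblock Simple local search problems that are hard to solve.
\newblock {\em SIAM Journal on Computing}, 20:56--87, 1991.

\bibitem{Sh}
L.~S. Shapley.
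\newblock Cores of convex games.
\newblock {\em International Journal of Game Theory}, 1:11--26, 1971.

\end{thebibliography}

\end{document}
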